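# A short convergence proof for the Peng–Lin continuation method for generalized linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Peng and Lin for their non-interior continuation method, with the algorithm and the hypotheses unchanged. If the inverse Jacobians are bounded along the iterates, the method converges globally and linearly. If the problem has a vertical block $P_0$-matrix and is of type $R_0$, the iterates are bounded and their accumulation points are solutions. If the pairs of iterates and smoothing parameters accumulate at $(x^*,0)$, where $x^*$ is a strictly complementary solution with nonsingular Jacobian, these pairs converge Q-quadratically. The local result follows from one observation: near such a solution, a Newton step lands exponentially close to it. No derivative with respect to the smoothing parameter is used, and the local proof uses no second derivatives.

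**Key words.** generalized linear complementarity problem – non-interior continuation method – exponential smoothing – linear convergence – Q-quadratic convergence

## 1. Introduction

Let $N$ be a vertical block matrix with blocks $N^i\in\Re^{m_i\times n}$, $i=1,\dots,n$, and let $q$ be a vector with corresponding blocks $q^i\in\Re^{m_i}$. Write $N^i_j$ for the $j$th row of $N^i$, put $N^i_0=e_i^T$ and $q^i_0=0$, and define

$$W^i_j(x)=N^i_jx+q^i_j,\qquad j=0,1,\dots,m_i .$$

The generalized linear complementarity problem (GLCP) of Cottle and Dantzig [4] asks for a zero of the mapping $H:\Re^n\to\Re^n$ given by

$$H_i(x)=\min_{0\le j\le m_i}W^i_j(x),\qquad i=1,\dots,n. \tag{1}$$

Peng and Lin [8] smoothed (1) by the exponential penalty function of Kort and Bertsekas [7],

$$H_i(x,t)=-t\ln\sum_{j=0}^{m_i}\exp\left(-\frac{W^i_j(x)}{t}\right),\qquad t>0, \tag{2}$$

and followed the zeros of $H(\cdot,t)$ as $t\to0$, with one damped Newton step for each value of $t$. Their main result, that this method converges globally and locally Q-quadratically under suitable assumptions, consists of Theorems 4, 5 and 7 of [8]. These three statements are contained in Theorems 1, 2 and 3 below, respectively.

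The method is related to the non-interior path-following algorithms of Burke and Xu [1] and Chen and Xiu [2]. The same smoothing was used by Qi and Liao [9] in a Newton method that treats $t$ as an unknown, and by Fang, Han, Huang and Birbil [5] in a method with a testing procedure that gives finite termination. Those papers analyse different iterations. For the algorithm of [8], the only proof known to us is the original one.

That proof passes through twelve lemmas, a corollary and an auxiliary theorem. It studies the first and second derivatives of (2) in both $x$ and $t$, together with several limits of these derivatives as $t\to0$. We shorten it in three ways.

- The function (2) is minus the logarithm of an $\ell^{1/t}$ norm. The usual comparison of $\ell^p$ norms therefore replaces all the calculus in $t$.
- Both line searches are measured in units of the radius of the neighborhood. This reduces the global analysis to two inequalities, with no distinction between $t\le1$ and $t>1$.
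- Near a strictly complementary solution with nonsingular Jacobian, we compare the Newton point directly with the solution. The error is $O(e^{-\gamma/t})$ for some $\gamma>0$. This one bound shows that the full step is accepted, that $t$ is squared, and that the iterates stay nearby. It replaces Lemmas 16 and 17 and Theorem 6 of [8], and it is sharper than the $O(t^2)$ bound obtained there.

The plan of the global argument, which is to bound both step sizes from below, is that of [1,2,8]. Lemmas 1–3 are known facts, found in essentially this form in [8], and we prove them in full. Exponentially small errors are also a known feature of exponential penalties; see Cominetti and San Martín [3] for linear programming. Our contribution is the shorter route to the theorems, particularly the local one.

In Sect. 2 we collect two facts about the matrix $N$, and in Sect. 3 two estimates for the smoothing function. Sect. 4 states the algorithm and proves its global convergence. Sect. 5 treats local convergence, and Sect. 6 contains some remarks.

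Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $H(x,0)=H(x)$, and $J(x,t)=\nabla_xH(x,t)$ for $t>0$.

## 2. Preliminaries

We first recall the classes of problems to be considered.

**Definition 1.** *A matrix $M\in\Re^{n\times n}$ is a $P$-matrix ($P_0$-matrix) if for every $s\ne0$ there is an index $i$ with $s_i\neq0$ and $s_i(Ms)_i>0$ ($\ge0$). A representative submatrix of $N$ is an $n\times n$ matrix whose $i$th row is one of $N^i_1,\dots,N^i_{m_i}$ for each $i$. We call $N$ a vertical block $P$-matrix ($P_0$-matrix) if every representative submatrix is a $P$-matrix ($P_0$-matrix).*

**Definition 2.** *Let $\bar H$ be the mapping (1) with $q=0$. The GLCP is of type $R_0$ if $\bar H$ vanishes only at the origin.*

**Lemma 1.** *Let the $i$th row of $G$ be a convex combination $\sum_{j=0}^{m_i}\lambda^i_jN^i_j$, $i=1,\dots,n$. Then $G$ is nonsingular if $N$ is a vertical block $P$-matrix, or if $N$ is a vertical block $P_0$-matrix and all $\lambda^i_0>0$.*

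*Proof.* Suppose $Gs=0$ with $s\ne0$. Whenever $s_i\ne0$, the equality

$$\sum_{j=1}^{m_i}\lambda^i_j\,s_iN^i_js=-\lambda^i_0s_i^2$$

gives some $j\ge1$ with $s_iN^i_js\le0$, and we can make this inequality strict if $\lambda^i_0>0$. Choose these rows, and arbitrary rows of $N^i$ where $s_i=0$. The resulting representative submatrix is not a $P$-matrix. If all $\lambda^i_0>0$, it is not a $P_0$-matrix. □

**Lemma 2.** *If the GLCP is of type $R_0$, there is $c>0$ such that $c\|x\|\le\|H(x)\|+\|q\|$ for all $x$.*

*Proof.* The mapping $\bar H$ is continuous, positively homogeneous and nonzero on the unit sphere, so $\|\bar H(x)\|\ge c\|x\|$ for some $c>0$. Moreover, $|H_i(x)-\bar H_i(x)|\le\|q^i\|$ for each $i$. □

## 3. The smoothing function $H(x,t)$

Differentiating (2) in $x$, we find that the $i$th row of $J(x,t)$ is

$$J_i(x,t)=\sum_{j=0}^{m_i}\lambda^i_jN^i_j,\qquad \lambda^i_j=\exp\left(\frac{H_i(x,t)-W^i_j(x)}{t}\right). \tag{3}$$

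The weights $\lambda^i_j$ are positive, and $\sum_j\lambda^i_j=1$. Set

$$\mu=\sqrt n\,\max_i\ln(m_i+1),\qquad L=\frac{\sqrt n}{2}\max_{i,j}\|N^i_j\|^2 ,$$

where the last maximum includes $j=0$.

**Lemma 3.** *For all $x,d\in\Re^n$, $t>0$ and $0\le s\le t$,*

$$\|H(x,t)-H(x,s)\|\le\mu(t-s), \tag{4}$$

$$\|H(x+d,t)-H(x,t)-J(x,t)d\|\le L\|d\|^2/t. \tag{5}$$

*Proof.* Fix $i$, and let $v\in\Re^{m_i+1}$ have entries $v_j=\exp(-W^i_j(x))$. Then $H_i(x,s)=-\ln\|v\|_{1/s}$ for every $s\ge0$, where $\|v\|_p=(\sum_jv_j^p)^{1/p}$ and $\|v\|_{1/0}=\max_jv_j$. The classical comparison of $\ell^p$ norms, valid for all exponents in $(0,\infty]$ (see [6, Chap. II]), reads

$$\|v\|_{1/s}\le\|v\|_{1/t}\le(m_i+1)^{t-s}\|v\|_{1/s}.$$

Taking logarithms gives (4).

Next let $\psi(h)=H_i(x+hd,t)$ and $z_j=N^i_jd$, and let $\lambda_j$ be the weights at $(x+hd,t)$. By (3), $\psi'=\sum_j\lambda_jz_j$ and $\lambda_j'=\lambda_j(\psi'-z_j)/t$. Hence

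$$-t\psi''=\sum_j\lambda_jz_j^2-\Big(\sum_j\lambda_jz_j\Big)^2 .$$

This variance lies between $0$ and $\max_jz_j^2$, so Taylor's formula gives (5). □

## 4. The algorithm and its global convergence

The method keeps its iterates in a neighborhood of the smoothing path of radius

$$\rho(t)=\beta\min\{t,1\}.$$

We state it with stopping tolerance zero. A positive tolerance only truncates the sequence.

**Algorithm 1** [8]. Choose $\sigma,\alpha_1,\alpha_2\in(0,1)$, $\alpha_3\in(0,1-\alpha_2)$, $\beta>0$, $t_0>0$ and $x^0$ with $\|H(x^0,t_0)\|\le\rho(t_0)$. For $k=0,1,\dots$, do the following.

**Step 1.** If $J(x^k,t_k)$ is singular, stop with failure. Otherwise, if $H(x^k)=0$, stop with a solution. In the remaining case put $\Delta x^k=-J(x^k,t_k)^{-1}H(x^k,t_k)$.

**Step 2.** Let $h_k$ be the first $h$ in the list $1,\alpha_1,\alpha_1^2,\dots$ that satisfies

$$\|H(x^k+h\Delta x^k,t_k)\|\le(1-\sigma h)\rho(t_k), \tag{6}$$

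and put $x^{k+1}=x^k+h_k\Delta x^k$.

**Step 3.** Let $\nu_k$ be the first $\nu$ in the list $1-\min\{\alpha_3,t_k\},\alpha_2,\alpha_2^2,\dots$ that satisfies

$$\|H(x^{k+1},(1-\nu)t_k)\|\le\rho((1-\nu)t_k), \tag{7}$$

and put $t_{k+1}=(1-\nu_k)t_k$.

The parameters $t_k$ are positive and decreasing. By the choice of $x^0$, (7) and (4), every iterate satisfies

$$\|H(x^k,t_k)\|\le\rho(t_k)\le\beta t_k,\qquad \|H(x^k)\|\le(\beta+\mu)t_k. \tag{8}$$

Both global theorems follow from the next lemma, which concerns a single iteration.

**Lemma 4.** *For every $C>0$ there is $\bar\nu\in(0,1)$, independent of $k$, with the following property. If iteration $k$ reaches Step 2 and $\|J(x^k,t_k)^{-1}\|\le C$, then both searches terminate and $t_{k+1}\le(1-\bar\nu)t_k$.*

*Proof.* Write $\rho_k=\rho(t_k)$ and $\kappa=\max\{t_0,1\}/\beta$. Then $\rho_k\le\beta t_k$, $t_k\le\kappa\rho_k$ and $\|\Delta x^k\|\le C\rho_k$. For $h\in(0,1]$, (5) and (8) give

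$$\|H(x^k+h\Delta x^k,t_k)\|\le(1-h+L\beta C^2h^2)\rho_k .$$

Thus (6) holds whenever $L\beta C^2h\le1-\sigma$, and backtracking yields

$$h_k\ge\bar h:=\min\left\{1,\frac{\alpha_1(1-\sigma)}{L\beta C^2}\right\}.$$

For $\nu\in(0,1)$, (4) and (6) now give

$$\|H(x^{k+1},(1-\nu)t_k)\|\le(1-\sigma\bar h+\mu\kappa\nu)\rho_k .$$

Since $\rho((1-\nu)t_k)\ge(1-\nu)\rho_k$, the test (7) holds whenever $(1+\mu\kappa)\nu\le\sigma\bar h$. The first trial value in Step 3 exceeds $\alpha_2$, so backtracking yields

$$\nu_k\ge\bar\nu:=\frac{\alpha_2\sigma\bar h}{1+\mu\kappa}. \qquad\square$$

In particular, an iteration that reaches Step 2 is always completed.

**Theorem 1.** *Suppose that Algorithm 1 generates an infinite sequence and that $\|J(x^k,t_k)^{-1}\|\le C$ for all $k$. With $\bar\nu$ as in Lemma 4, the following hold.*

1. *$t_{k+1}\le(1-\bar\nu)t_k$ for all $k$, so $t_k\to0$ Q-linearly.*
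2. *$\|H(x^k)\|\le(\beta+\mu)t_0(1-\bar\nu)^k$, so $\|H(x^k)\|\to0$ R-linearly.*
3. *The sequence $\{x^k\}$ converges to a solution of the GLCP.*

*Proof.* The first statement is Lemma 4, and the second follows from it and (8). Since

$$\|x^{k+1}-x^k\|\le C\beta t_k\le C\beta t_0(1-\bar\nu)^k,$$

the sequence $\{x^k\}$ is Cauchy. Its limit is a zero of $H$ by the second statement. □

*Remark.* If $N$ is a vertical block $P$-matrix, the algorithm never fails and the bound on the inverses is automatic. Indeed, the matrices $G$ of Lemma 1 then form a compact set of nonsingular matrices, and this set contains every $J(x,t)$.

**Theorem 2.** *Let $N$ be a vertical block $P_0$-matrix. Then Algorithm 1 either stops at a solution or generates an infinite sequence, and in the latter case every accumulation point of $\{x^k\}$ solves the GLCP. If the GLCP is also of type $R_0$, then $\{(x^k,t_k)\}$ is bounded.*

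*Proof.* By (3) and Lemma 1, $J(x,t)$ is nonsingular for all $x$ and all $t>0$, so the algorithm does not fail.

Let $x^k\to x^*$ along a subsequence, and let $t^*=\lim t_k$. If $t^*>0$, then $J^{-1}$ is continuous at $(x^*,t^*)$, and hence bounded along the subsequence. Passing to the limit in Lemma 4 gives $t^*\le(1-\bar\nu)t^*$, which is impossible. So $t^*=0$, and $H(x^*)=0$ by (8).

In the $R_0$ case, Lemma 2 and (8) give $c\|x^k\|\le(\beta+\mu)t_0+\|q\|$, while $0<t_k\le t_0$. □

## 5. Local convergence

A solution $x^*$ is *strictly complementary* if for each $i$ there is exactly one index $j(i)\in\{0,\dots,m_i\}$ with $W^i_{j(i)}(x^*)=0$. Let $A$ be the matrix with rows $A_i=N^i_{j(i)}$. By continuity, there are a closed ball $U$ with center $x^*$ and radius $r>0$, and a number $\gamma>0$, such that

$$W^i_j(x)-\gamma\ \ge\ W^i_{j(i)}(x)=A_i(x-x^*)\qquad\text{for all }x\in U,\ \text{all } i,\ \text{and } j\ne j(i). \tag{9}$$

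In particular, $H(x)=A(x-x^*)$ on $U$, and $A=\nabla H(x^*)$.

**Lemma 5.** *Let $x^*$ be a strictly complementary solution with $A$ nonsingular. There are $K,\bar t>0$ such that, for all $x\in U$ and $0<s\le t\le\bar t$, the Newton point $x^+=x-J(x,t)^{-1}H(x,t)$ exists and satisfies*

$$\|x^+-x^*\|\le Ke^{-\gamma/t},\qquad \|H(x^+,s)\|\le Ke^{-\gamma/t}.$$

*Proof.* All $O$-terms below are uniform in $x\in U$ and $0<s\le t\le1$. By (3) and (9), $\lambda^i_j\le e^{-\gamma/t}\lambda^i_{j(i)}$ for $j\ne j(i)$. Summing over $j$ gives $1\le1/\lambda^i_{j(i)}\le1+m_ie^{-\gamma/t}$. By (3) again,

$$H_i(x,t)=A_i(x-x^*)+t\ln\lambda^i_{j(i)},\qquad J_i(x,t)=A_i+\sum_{j\ne j(i)}\lambda^i_j(N^i_j-A_i).$$

Therefore

$$H(x,t)=A(x-x^*)+O(e^{-\gamma/t}),\qquad J(x,t)=A+O(e^{-\gamma/t}). \tag{10}$$

For small $t$, it follows that $J(x,t)$ is invertible with $\|J(x,t)^{-1}\|\le2\|A^{-1}\|$, and that

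$$x^+-x^*=J(x,t)^{-1}\big[J(x,t)(x-x^*)-H(x,t)\big]=O(e^{-\gamma/t}).$$

Hence $x^+\in U$ for small $t$. Applying (10) at $(x^+,s)$, we obtain

$$H(x^+,s)=A(x^+-x^*)+O(e^{-\gamma/s})=O(e^{-\gamma/t}). \qquad\square$$

Since $e^{-\gamma/t}=o(t^2)$, both searches in the algorithm now accept their first trial value.

**Theorem 3.** *Suppose that Algorithm 1 generates an infinite sequence with an accumulation point $(x^*,0)$, where $x^*$ is a strictly complementary solution and $\nabla H(x^*)$ is nonsingular. Then there are $K,\gamma>0$ such that, for all large $k$,*

$$h_k=1,\qquad t_{k+1}=t_k^2,\qquad \|x^{k+1}-x^*\|\le Ke^{-\gamma/t_k}\le t_k^2. \tag{11}$$

*In particular, $\{(x^k,t_k)\}$ converges Q-quadratically to $(x^*,0)$.*

*Proof.* Decrease $\bar t$ in Lemma 5 so that $\bar t\le\alpha_3$ and

$$Ke^{-\gamma/t}\le\min\{r,\ t^2,\ (1-\sigma)\beta t^2\}\qquad\text{for }0<t\le\bar t .$$

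By assumption, some iterate has $x^k\in U$ and $t_k\le\bar t$. For any such iterate, Lemma 5 with $s=t_k$ and $s=t_k^2$ gives

$$\|H(x^k+\Delta x^k,t_k)\|\le(1-\sigma)\rho(t_k),\qquad \|H(x^k+\Delta x^k,t_k^2)\|\le\rho(t_k^2).$$

These are the tests (6) and (7) for $h=1$ and $\nu=1-t_k$, the first trial values. So $h_k=1$ and $t_{k+1}=t_k^2$, and Lemma 5 gives the rest of (11).

We again have $x^{k+1}\in U$ and $t_{k+1}\le\bar t$. By induction, (11) holds at every later iteration. Thus $(x^k,t_k)\to(x^*,0)$, and

$$\|(x^{k+1},t_{k+1})-(x^*,0)\|\le\sqrt2\,t_k^2\le\sqrt2\,\|(x^k,t_k)-(x^*,0)\|^2. \qquad\square$$

## 6. Concluding remarks

The estimates (10) do not use the nonsingularity of $A$. If the limit $x^*$ in Theorem 1 is strictly complementary, they show that $J(x^k,t_k)\to A$. The bound on the inverses then makes $A$ nonsingular, so Theorem 3 applies with no further assumption.

Strict complementarity cannot be omitted for this algorithm, even for a $P$-matrix. Take $n=m_1=1$, $N=1$, $q=0$ and $x^0=t_0\ln2$. Then $H(x,t)=x-t\ln2$, every full Newton step is accepted, and $x^{k+1}=t_k\ln2$. The test (7) implies $(t_k-t_{k+1})\ln2\le\beta t_{k+1}$, that is,

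$$t_{k+1}\ge\frac{\ln2}{\beta+\ln2}\,t_k .$$

The convergence is therefore only linear. This agrees with the slower behavior on some degenerate problems reported in [8, Sect. 7].
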